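# Submodular Risk Control: Unconditional Guarantees for Every Coherent Quantile Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control bounds the expected loss of a tuned predictor under exchangeability, at the price of one worst-case calibration point. Whether tail risks such as CVaR admit a similar unconditional guarantee was left open. Shi et al. recently posed this question for the expected risk of a test batch and proposed an occupancy-based rule. We show that their rule fails for every coherent quantile risk other than the mean, and we solve the problem with Submodular Risk Control (SRC). Our main theorem states that one worst-case point suffices for every monotone submodular risk of a batch. The key idea is to apply a correlation inequality on the lattice of occupancy patterns. For batches of up to $n+1$ test points, where $n$ is the calibration size, direct conformal calibration controls a quantile-based risk if and only if that risk is coherent. We also bound the whole distribution of the test risk by the occupancy law, prove $O(1/n)$ tightness, and find the sharp correction for population CVaR.

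## 1 Introduction

A predictor used in medicine or finance is judged by its worst cases as well as its average. Conformal Risk Control (CRC) [1] handles the average: it appends one worst-case loss to the calibration sample and tunes a parameter until the sample mean is at most $\alpha$. The expected test loss is then at most $\alpha$ for any exchangeable data. The proof uses the linearity of the mean, and Angelopoulos et al. [1, §4.2] asked whether quantile-based risks such as CVaR can also be controlled unconditionally.

The question has two readings. One applies the risk measure to the marginal law of a single test loss. Feldman et al. [3] show that, under exchangeability, no asymptotically nonconservative rule controls CVaR in this sense. The other, due to Shi et al. [2], applies the risk measure to the batch of losses incurred at test time and bounds its expectation. They propose Occupancy-based Quantile Risk Control (OQRC) for this purpose. However, their argument evaluates a fixed-parameter inequality at a data-dependent parameter, and we show that the conclusion is false. The general batch rule of [1, §4.5] is valid, but it becomes vacuous once the batch size is much larger than $\sqrt n$.

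In this work, we introduce Submodular Risk Control (SRC), which settles the batch problem for all coherent quantile risks. A batch risk is submodular if raising one loss matters less when the other losses are already high. CVaR, spectral risks and optimized certainty equivalents all have this property. We show that a submodular estimator that is unbiased, or biased upward, at each fixed parameter remains valid after tuning, once a single worst-case point is appended.

Our contributions are the following.

- We prove exact finite-sample control of every monotone submodular batch risk under exchangeability. Among quantile-based risks, coherence is necessary and sufficient for direct calibration.
- We bound the distribution of the tuned nonlinear risk by the occupancy law. We also prove $O(1/n)$ tightness and determine the correction needed for population CVaR.
- We give counterexamples to both guarantees of OQRC. In the limit of infinite batches, we identify a nonlinear family of coherent risks for which its unconditional rule is exactly valid.

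## 2 Preliminaries

**Problem Setup.** There are $n\ge1$ calibration points and $m\ge1$ test points. We write $N=n+1$, $M=n+m$ and $[M]=\{1,\dots,M\}$. Point $i$ has loss $X_i(\lambda)\in[0,1]$ at parameter $\lambda\in[0,1]$, and the first $n$ points form the calibration set.

**Assumption 2.1.** The curves $X_1,\dots,X_M$ are exchangeable.

**Assumption 2.2.** Each curve is nonincreasing and right-continuous, and $X_i(1)=0$.

A *batch risk of size $d$* is a continuous, symmetric, coordinatewise nondecreasing function $T:[0,1]^d\to[0,\infty)$ with $T(0)=0$. Given a batch risk $T$ of size $m$, let
$$R_{\rm test}(\lambda)=T\big(X_{n+1}(\lambda),\dots,X_M(\lambda)\big).$$
The goal is to choose $\hat\lambda$ from the calibration curves so that
$$\mathbb E\,R_{\rm test}(\hat\lambda)\le\alpha. \tag{1}$$

**Quantile Risk Control.** Our main examples are the following risks [4].

**Definition 2.3.** For a probability measure $\psi$ on $(0,1)$, the quantile-based risk measure (QBRM) of a distribution function $F$ on $[0,1]$ is
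$$R_\psi(F)=\int F^{-1}(p)\,\psi(dp)=\int_0^1 g\big(1-F(t)\big)\,dt,\qquad g(s)=\psi\big((1-s,1)\big).$$

For a vector $x$, we write $R_\psi(x)$ for the risk of its empirical distribution. This is a batch risk. A QBRM is coherent exactly when $g$ is concave, that is, when $\psi$ has a nondecreasing density [18]. We then write $\|\psi\|_\infty$ for the supremum of that density. The mean has $g(s)=s$, and $\mathrm{CVaR}_\beta$ has $g(s)=\min\{1,s/(1-\beta)\}$. VaR and trimmed VaR-Intervals are not coherent. For i.i.d. curves, $F_\lambda$ denotes the distribution function of $X_1(\lambda)$, and $Q_\lambda=F_\lambda^{-1}$.

**Occupancy Counts.** Place $m$ independent uniform points in the $N$ bins cut out of $[0,1]$ by $n$ further independent uniform points. The bin counts $(O_0,\dots,O_n)$ are uniform over all ways of writing $m$ as an ordered sum of $N$ nonnegative integers [2, 8]. Put
$$Y_k=O_0+\dots+O_{k-1},\qquad 0\le k\le N.$$
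Then $Y_0=0$, $Y_N=m$, and otherwise $Y_k$ is beta-binomial with parameters $(m;k,N-k)$. Its mean is $mk/N$.

## 3 Method

SRC estimates the test risk by a batch risk $S$ of size $N$, evaluated at the calibration losses and one worst-case loss:
$$\hat\lambda=\inf\big\{\lambda: S\big(X_1(\lambda),\dots,X_n(\lambda),1\big)\le\alpha\big\},\qquad \inf\emptyset=1. \tag{2}$$
Following [3], we call the choice $S=R_\psi$ the *direct rule*. All proofs are in Appendix A.

### 3.1 Unconditional Control via Submodularity

For $x\in[0,1]^M$ and a batch risk $T$ of size $d\le M$, let $\bar T(x)$ be the average of $T(x_B)$ over all $d$-subsets $B\subseteq[M]$.

**Definition 3.1.** A batch risk is *submodular* if the increase caused by raising one coordinate from $a$ to $b$ is a nonincreasing function of the other coordinates, for all $a\le b$. We say that $S$ *covers* $T$ if $\bar S(x)\ge\bar T(x)$ for all $x\in[0,1]^M$.

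Covering says that $S$ is an upward-biased estimator of the test risk at a fixed parameter. Our main theorem shows that this is enough.

**Theorem 3.2.** *Let $T$ and $S$ be submodular batch risks of sizes $m$ and $N$, and suppose that $S$ covers $T$. Under Assumptions 2.1 and 2.2, rule (2) satisfies (1) for every $\alpha\ge0$.*

For $m\le N$ there is a canonical choice of $S$:
$$S(x)=\binom Nm^{-1}\sum_{B\subseteq[N],\,|B|=m}T(x_B). \tag{3}$$
It is submodular whenever $T$ is, and $\bar S=\bar T$.

**Corollary 3.3.** *For $m\le n+1$, SRC with estimator (3) satisfies (1) for every submodular batch risk.*

Coherent QBRMs are submodular. Indeed, if $c(t)$ of the other $d-1$ coordinates exceed $t$, raising one coordinate from $a$ to $b$ adds
$$\int_a^b\Big[g\Big(\frac{c(t)+1}{d}\Big)-g\Big(\frac{c(t)}d\Big)\Big]dt,$$
which is nonincreasing in the other coordinates when $g$ is concave. Further examples are the $\ell^p$ norms and the optimized certainty equivalents $\min_t\{t+d^{-1}\sum_i\phi(x_i-t)\}$, where $\phi$ is convex and nondecreasing, $\phi(0)=0$ and $\phi(u)\ge u$. The latter are partial minima of jointly submodular functions [19]; see also [20].

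For a QBRM, (3) needs only one sort. If $x_{[j]}$ is the $j$th largest entry, then
$$S(x)=\sum_{j=1}^N\big[\hat g(j)-\hat g(j-1)\big]x_{[j]},\qquad \hat g(j)=\sum_{l}\frac{\binom jl\binom{N-j}{m-l}}{\binom Nm}\,g(l/m). \tag{4}$$

Within the class of QBRMs, submodularity is also necessary.

**Theorem 3.4.** *For a QBRM $T=R_\psi$, the following are equivalent.*

1. *$R_\psi$ is coherent.*
2. *The direct rule satisfies (1) for all $n$, all $m\le n+1$, all $\alpha\ge0$ and all exchangeable curves.*
3. *The direct rule satisfies (1) for all $n$, for $m=n+1$, for all $\alpha\ge0$ and all i.i.d. curves.*

For continuous $g$, the same rule controls the risk of the marginal law exactly when $g$ is *convex* [3, Corollary 5.2]. Theorem 3.4 shows that it controls the batch risk exactly when $g$ is *concave*. Only the mean has both guarantees.

### 3.2 The Occupancy Law Bounds the Test Risk

A batch risk of size $d$ has *sensitivity at most $D$* if changing one coordinate changes it by at most $D/d$. A coherent QBRM has sensitivity at most $\|\psi\|_\infty$, and estimator (3) inherits the sensitivity bound of $T$.

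**Theorem 3.5.** *In Theorem 3.2, suppose that $S$ and $T$ have sensitivity at most $D$, and let $\alpha\le D$. Let $K$ be $N\alpha/D$ rounded at random to an adjacent integer, with mean $N\alpha/D$ and independently of the occupancy counts. For every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\varphi\big(R_{\rm test}(\hat\lambda)\big)\le\mathbb E\,\varphi\big(D\,Y_K/m\big).$$

To see how sharp this is, take $X_i(\lambda)=\mathbf 1\{V_i>\lambda\}$ with i.i.d. uniform $V_i$. Apply the direct rule for $\mathrm{CVaR}_\beta$, with $D=1/(1-\beta)$ and $\alpha=Dk/N<1$. The test risk then has exactly the law of $\min\{1,DY_k/m\}$.

Theorem 3.5 also gives high-probability control under exchangeability. Choose the largest $k$ with $\mathrm{CVaR}_{1-\delta}(DY_k/m)\le\alpha$, and run SRC at level $Dk/N$. The quantity $\mathrm{CVaR}_{1-\delta}(Z)=\min_r\{r+\mathbb E(Z-r)_+/\delta\}$ respects the order in the theorem and bounds the $(1-\delta)$-quantile. Hence $\mathbb P(R_{\rm test}(\hat\lambda)\le\alpha)\ge1-\delta$.

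### 3.3 Other theoretical results on SRC

**Arbitrarily large batches.** When $m>N$, the empirical risk of $N$ points is biased downward. By Theorem 3.2, it suffices to correct this bias at a fixed parameter. Define
$$c_n=\inf_{0<s\le1}\frac{\mathbb E\,g(\mathrm{Bin}(N,s)/N)}{g(s)}.$$

**Theorem 3.6.** *Let $R_\psi$ be coherent with $\|\psi\|_\infty<\infty$.*

*(a) We have $c_n>0$, and the direct rule at level $c_n\alpha$ satisfies (1) for every $m$. For i.i.d. curves it also satisfies $\mathbb E R_\psi(F_{\hat\lambda})\le\alpha$.*

*(b) For $\mathrm{CVaR}_\beta$ with $0<\beta<1$ and $\tau=1-\beta$,*
$$c_n=\mathbb E\min\Big\{1,\frac{\mathrm{Bin}(N,\tau)}{N\tau}\Big\}=1-(1+o(1))\sqrt{\frac{\beta}{2\pi\tau n}}.$$
*This factor is sharp up to $O(1/n)$. There are i.i.d. curves for which the direct rule at level $a$ has $\mathbb E R_\psi(F_{\hat\lambda})\ge a/c_n-O(1/n)$, uniformly for $a$ in compact subsets of $(0,1)$.*

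For finite $m$, boundedness costs no generality. Replacing $g$ by its linear interpolant on the grid $\{j/m\}$ leaves the test risk unchanged.

**Tightness of SRC.** For regular distributions, SRC retains the $O(1/n)$ accuracy of CRC, uniformly over $m\le n+1$. Write $R(\lambda)=\mathbb E R_{\rm test}(\lambda)$, and let $\mathrm{TV}$ denote total variation on $(0,1)$.

**Theorem 3.7.** *Let the curves be i.i.d. with $X_1(0)=1$, and let $\lambda\mapsto Q_\lambda(p)$ be continuous for each $p$. Let $R_\psi$ be coherent with $D=\|\psi\|_\infty<\infty$, and let $m\le N$. Suppose that $R(\lambda_0)=\alpha\in(0,1)$ and*
$$\mathrm{TV}(Q_\lambda-Q_{\lambda_0})\le C_0\,|R(\lambda)-\alpha|\quad\text{for all }\lambda.$$
*Then SRC with estimator (3) satisfies*
$$\alpha-\frac{D+6C_0D^2}{n+1}\le\mathbb E R_{\rm test}(\hat\lambda)\le\alpha .$$

The condition is local, because the total variation never exceeds $2$. It holds, for example, if the losses form a location or scale family near $\lambda_0$.

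## 4 Discussion

**Relation to OQRC.** OQRC [2] draws uniform occupancy counts independently of the data. It forms a batch with $O_j$ copies of the $(j+1)$th smallest of $X_1(\lambda),\dots,X_n(\lambda),1$, and computes its risk $\Phi^+$. Its confidence bound $R^+$ is the conditional $(1-\delta)$-quantile of $\Phi^+$. Its unconditional rule $\lambda^*$ is the smallest $\lambda$ at which the conditional mean
$$\int_0^1h\big(1+\#\{i\le n:X_i(\lambda)>t\}\big)\,dt,\qquad h(k)=\mathbb E\,g(Y_k/m), \tag{5}$$
is at most $\alpha$. The true occupancy counts are uniform only marginally, not given the calibration losses, and both guarantees fail.

**Theorem 4.1.** *Each of the following occurs for some i.i.d. losses.*

*(a) For any coherent QBRM other than the mean, any $m\ge2$ and all large $n$, we have $\mathbb E R_{\rm test}(\lambda^*)>\alpha$ at some level $\alpha$.*

*(b) For $\mathrm{CVaR}_\beta$ and fixed $\alpha,\beta\in(0,1)$, the excess is at least of order $n^{-1/2}$ when $m$ is large enough.*

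*(c) For $\mathrm{CVaR}_{1/2}$, $m=n^2$ and every $\delta\in(0,1)$, we have $\limsup_n\mathbb P(R_{\rm test}\le R^+)<1-\delta$.*

**The limit of infinite batches.** As $m\to\infty$, the value $h(k)$ tends to $\mathbb E\,g(\mathrm{Beta}(k,N-k))$ for continuous $g$, with $h(N)=1$. The limiting rule is exactly valid for the proportional hazards risks $g(s)=s^a$ of Wang [21] and for all their mixtures. Their weight functions are unbounded, apart from the mean, so this population guarantee lies outside Theorem 3.6.

**Theorem 4.2.** *Let $g(s)=\int s^a\,\nu(da)$ for a probability measure $\nu$ on $(0,1]$. For i.i.d. curves, every $n$ and every $\alpha\ge0$, the limiting rule satisfies $\mathbb E R_\psi(F_{\lambda^*})\le\alpha$.*

**Relation to conformal risk control.** For $T(x)=x$ and $m=1$, SRC is CRC. For a general $[0,1]$-valued batch risk, the rule of [1, §4.5] reserves $1-\binom nm/\binom{n+m}m$ of the risk budget. With $n=199$ and $m=100$, this exceeds $0.99$. For $\mathrm{CVaR}_{0.8}$ at the same sizes, the worst-case point in SRC contributes at most $5/200=0.025$.

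## 5 Related Work

**Quantile risk control.** High-probability control was developed through confidence bands [4] and asymptotics for L-statistics [5]. For the marginal law, Yeh et al. [6] fix the cutoff in an optimized certainty equivalent, and Eom and Ersal [7] estimate spectral weights on separate data. Both reduce the problem to a linear one. Feldman et al. [3] characterize when the direct rule works for that target. To our knowledge, Theorem 3.2 is the first guarantee for a general class of nonlinear batch risks whose correction does not grow with the batch size.

**Occupancy and Dirichlet laws.** The beta and beta-binomial laws of conformal miscoverage appear in [10, 8], and Lee et al. [9] use the law of ranks for batch prediction. Snell and Griffiths [11] recover CRC as a Dirichlet posterior mean. For the mean and $m=\infty$, the bound $R^+$ is Gaffke's bound, proved valid by Vlassis and Thomas [12].

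**Concentration of submodular functions.** Chekuri et al. [14] apply the FKG inequality [13] to the increments of a submodular function to obtain Chernoff bounds under independence. We borrow this device and apply it to the calibration–test split along a tuning path. For sums, the extremality of the hypergeometric law in Lemma A.3 is classical; see [15].

## 6 Conclusion

We have shown that submodularity can replace linearity in conformal risk control. This gives unconditional batch guarantees for all coherent quantile risks under exchangeability, and it identifies them as exactly the quantile risks that direct calibration controls.

**Limitation.** Our guarantees concern the risk of the test batch, not that of the marginal law of one loss. The tail bound of Theorem 3.5 does not adapt to small variance. We do not treat nonmonotone losses, and we report no experiments.

## References

[1] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. arXiv:2208.02814.

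[2] Z. Shi, H. Xi, B. Jing, H. Wei. Occupancy-based quantile risk control. arXiv:2609.03104.

[3] B. Feldman, K. Giesecke, S. Weber. A complete characterization of risk functionals for conformal risk control. arXiv:2612.14483.

[4] J. Snell, T. Zollo, Z. Deng, T. Pitassi, R. Zemel. Quantile risk control. arXiv:2212.13629.

[5] C. Chen, J. Shen, Z. Deng, L. Lei. Conformal tail risk control for large language model alignment. arXiv:2502.20285.

[6] C. Yeh et al. Conformal risk training. arXiv:2510.08748.

[7] J. Eom, T. Ersal. Distribution-free risk-aware planning and control under uncertainty using conformal spectral risk control. arXiv:2606.04185.

[8] U. Gazin, G. Blanchard, E. Roquain. Transductive conformal inference with adaptive scores. arXiv:2310.18108.

[9] Y. Lee, E. Tchetgen Tchetgen, E. Dobriban. Batch predictive inference. arXiv:2409.13990.

[10] V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.

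[11] J. Snell, T. Griffiths. Conformal prediction as Bayesian quadrature. ICML, 2025.

[12] N. Vlassis, P. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[13] C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[14] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348.

[15] E. Greene, J. Wellner. Exponential bounds for the hypergeometric distribution. arXiv:1507.08298.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[18] C. Acerbi. Spectral measures of risk. *J. Banking & Finance* 26, 2002.

[19] D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.

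[20] R. Wang, J. Yu. Submodular risk measures. Preprint, 2026.

[21] S. Wang. Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance Math. Econom.* 17, 1995.

[22] A. Lo. A large sample study of the Bayesian bootstrap. *Ann. Statist.* 15, 1987.

## A Proofs

### A.1 Proof of Theorem 3.2

Apply an independent uniform permutation to the curves and condition on the unpermuted curves. By exchangeability, it suffices to treat deterministic curves $x(\lambda)\in[0,1]^M$, a uniform $n$-subset $A\subseteq[M]$ for calibration, and the test set $B=[M]\setminus A$. We write $C$ for a uniform $N$-subset of $[M]$.

Order the $d$-subsets of a finite linearly ordered set by comparing their sorted lists entry by entry. They form a distributive lattice under entrywise minimum and maximum. The FKG inequality [13] for the uniform measure on this lattice reads as follows.

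**Lemma A.1.** *Two functions of a uniform $d$-subset have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.*

One subset precedes another exactly when it has at least as many elements in every initial segment. Hence complementation reverses the order. If the indices are ordered by their losses, a symmetric nondecreasing function of the selected losses is increasing on the lattice.

**Lemma A.2.** *In the setting of Theorem 3.2, let $0\le\rho\le T(1,\dots,1)$. There are $y,z\in[0,1]^M$ with $\bar T(y)=\bar S(z)=\rho$ such that, for all $r$,*
$$\mathbb E\big(R_{\rm test}(\hat\lambda)-r\big)_+\le\mathbb E\big(T(y_B)-r\big)_++\mathbb E\big(\alpha-S(z_C)\big)_+ .$$

Theorem 3.2 is the case $\rho=r=0$, where $T(y_B)=S(z_C)=0$.

*Proof.* **Step 1: Raise one loss at a time.** As $A$ varies, $x(\hat\lambda)$ takes finitely many values, and they are totally ordered. Embed them in a chain
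$$0=x^0\le x^1\le\dots\le x^L=(1,\dots,1)$$
whose consecutive terms differ in one coordinate. By continuity and covering, we can refine the chain so that it contains $y=x^l$ and $z=x^{l'}$ with $\bar T(y)=\bar S(z)=\rho$. Write $\Delta_k$ for the change of a quantity from $x^{k-1}$ to $x^k$, and set
$$I_k=\mathbf 1\{S(x^k_A,1)\le\alpha\},\qquad \pi_k=\max_{j\in[M]}\mathbb P(I_k=1\mid j\notin A).$$
Both are nonincreasing in $k$. If $x(\hat\lambda)=x^k\ne0$, then $\hat\lambda<1$, and right-continuity gives $I_k=1$. Therefore
$$\big(R_{\rm test}(\hat\lambda)-r\big)_+\le\big(T(y_B)-r\big)_++\sum_{k>l}I_k\,\Delta_kT(x_B). \tag{6}$$

**Step 2: Negative correlation with the test batch.** Let $i$ be the coordinate raised at step $k$, and order $[M]\setminus\{i\}$ by the values $x^k_j$. The increment $\Delta_kT(x_B)$ vanishes unless $i\in B$. Given $i\in B$, the set $A$ is a uniform $n$-subset of $[M]\setminus\{i\}$, and $I_k$ is decreasing in $A$. By submodularity, the increment is decreasing in $B\setminus\{i\}$ and hence increasing in $A$. Lemma A.1 gives
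$$\mathbb E\big[I_k\,\Delta_kT(x_B)\big]\le\mathbb P(I_k=1\mid i\notin A)\,\Delta_k\bar T\le\pi_k\,\Delta_k\bar T. \tag{7}$$

**Step 3: Positive correlation within one sample.** Let $\Psi_k=\mathbb E\min\{\alpha,S(x^k_C)\}$. Since $S$ is nondecreasing,
$$\Psi_k-\Psi_{k-1}\ge\mathbb E\big[\mathbf 1\{S(x^k_C)\le\alpha\}\,\Delta_kS(x_C)\big].$$
The increment vanishes unless $i\in C$. Given $i\in C$, both factors are decreasing in $C\setminus\{i\}$. By Lemma A.1, the right side is at least
$$\mathbb P\big(S(x^k_C)\le\alpha\mid i\in C\big)\,\Delta_k\bar S .$$

We claim that this probability is at least $\pi_k$. Fix $j$ and draw $A$ uniformly from the $n$-subsets avoiding $j$. Let $C'$ be the image of $A\cup\{j\}$ under the transposition of $i$ and $j$. Then $C'$ is uniform among the $N$-subsets containing $i$. It equals $A\cup\{j\}$ if $i\in A$, and $A\cup\{i\}$ otherwise. In both cases $S(x^k_{C'})\le S(x^k_A,1)$, which proves the claim. Thus
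$$\pi_k\,\Delta_k\bar S\le\Psi_k-\Psi_{k-1}. \tag{8}$$

**Step 4: Sum along the chain.** Put $d_k=(\bar S(x^k)-\rho)_+-(\bar T(x^k)-\rho)_+$. Then $d_0=0$, and $d_k\ge0$ by covering. With $\pi_{L+1}=0$, summation by parts gives
$$\sum_{k>l'}\pi_k\Delta_k\bar S-\sum_{k>l}\pi_k\Delta_k\bar T=\sum_{k=1}^L\pi_k(d_k-d_{k-1})=\sum_{k=1}^L(\pi_k-\pi_{k+1})d_k\ge0.$$
By (7) and (8), the sum in (6) therefore has expectation at most
$$\Psi_L-\Psi_{l'}\le\alpha-\Psi_{l'}=\mathbb E\big(\alpha-S(z_C)\big)_+.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.4

If $g$ is concave, Jensen's inequality gives $\hat g(j)\le g(j/N)$ in (4). So $R_\psi$ on $N$ points is at least (3), and it covers $T$. Theorem 3.2 gives (1)⇒(2) in the statement, and (2)⇒(3) is immediate.

Assume statement (3). Take $X_i(\lambda)=\mathbf 1\{V_i>\lambda\}$ with i.i.d. uniform $V_i$, and $\alpha=g(k/N)$ with $1\le k\le n$. The constraint in the direct rule holds at the $k$th largest calibration value of $V$. The number of test values above it has the law of $Y_k$. Hence
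$$\mathbb E\,g(Y_k/N)\le g(k/N). \tag{9}$$
With $s=k/N$ and $m=N$, the variable $Y_k/N$ has mean $s$ and variance $2s(1-s)/(N+1)$. It is a binomial proportion whose success probability is a uniform order statistic. Two applications of Hoeffding's inequality show that, for fixed $\eta>0$, the probability $\mathbb P(|Y_k/N-s|\ge\eta)$ is exponentially small in $N$, uniformly in $k$.

Suppose that $g$ is not concave. Since $g$ is continuous at $0$ and $1$, there are $0<a<s_0<b<1$ with $g(s_0)$ strictly below the chord $\ell$ of $g$ over $[a,b]$. By monotonicity, we may move $a$ and $b$ slightly right to continuity points of $g$, and $s_0$ slightly left to a rational. For small $\varepsilon>0$, the function
$$f(s)=g(s)-\ell(s)+\varepsilon(s-a)(b-s)$$
satisfies $f(s_0)<0=f(a)=f(b)$.

Let $N\to\infty$ with $Ns_0$ an integer, and let $s_N=k/N$ minimize $f$ over the grid points in $[a,b]$. By continuity at $a$ and $b$, the point $s_N$ stays at distance at least some $\eta>0$ from both. Consequently,
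$$\mathbb E\,g(Y_k/N)-g(s_N)\ge\frac{2\varepsilon s_N(1-s_N)}{N+1}-2\|f\|_\infty\,\mathbb P\big(|Y_k/N-s_N|\ge\eta\big).$$
This is positive for large $N$, contradicting (9). ∎

### A.3 Proof of Theorem 3.5

We keep the setting of A.1. For an integer $0\le G\le M$, let $H_d$ be the number of elements of $[G]$ in a uniform $d$-subset of $[M]$.

**Lemma A.3.** *Let $T$ be a submodular batch risk of size $d$ and sensitivity at most $D$, and suppose that $\bar T(x)=DG/M$. For a uniform $d$-subset $B$ and every convex $\varphi$,*
$$\mathbb E\,\varphi(T(x_B))\le\mathbb E\,\varphi(DH_d/d).$$

*Proof.* Assume $x_1\ge\dots\ge x_M$, and let $x^{(i)}$ be $x$ with all coordinates after the $i$th set to zero. Define
$$\Delta_i=T(x^{(i)}_B)-T(x^{(i-1)}_B),\qquad w_i=\mathbb E[\Delta_i\mid i\in B],\qquad W=\sum_{i\in B}w_i.$$
Then $T(x_B)=\sum_{i\in B}\Delta_i$, each $w_i$ lies in $[0,D/d]$, and $\sum_iw_i=GD/d$.

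Let $\varphi'$ be the right derivative. The vectors $x$ and $x^{(i)}$ are sorted in the same order. So, given $i\in B$, the variable $\varphi'(T(x_B))$ is increasing in $B\setminus\{i\}$ and $\Delta_i$ is decreasing. By convexity and Lemma A.1,
$$\mathbb E\varphi(W)-\mathbb E\varphi(T(x_B))\ge\frac dM\sum_i\mathbb E\big[\varphi'(T(x_B))(w_i-\Delta_i)\mid i\in B\big]\ge0.$$
Finally, $\mathbb E\varphi(W)$ is convex in $w$ on the polytope $\{w\in[0,D/d]^M:\sum_i w_i=GD/d\}$. Each vertex has $G$ entries equal to $D/d$ and the rest zero, and there $W$ has the law of $DH_d/d$. ∎

We now prove the theorem. Let $\kappa=N\alpha/D$, and choose $k\in\{0,\dots,n\}$ with $k\le\kappa\le k+1$. Fix $j\in\{0,\dots,m\}$ and put $G=j+k$, $r=Dj/m$ and $\rho=DG/M$. Lemmas A.2 and A.3 give
$$\mathbb E\big(R_{\rm test}(\hat\lambda)-r\big)_+\le\frac Dm\,\mathbb E(H_m-j)_++\frac DN\,\mathbb E(\kappa-H_N)_+ . \tag{10}$$
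If $\rho>T(1,\dots,1)$, Lemma A.2 does not apply, but (10) still holds. Its left side is then at most $(\rho-r)_+$, which is at most its first term by Jensen's inequality.

It remains to identify the right side. For $q\in\{k,k+1\}$, realize $Y_q$ as the number of $i\in B$ with $|A\cap[i]|<q$. Then
$$(Y_q-j)_+=\big(|B\cap[G]|-j\big)_++\sum_{i>G}\mathbf 1\{i\in B,\ |A\cap[i]|<q\}.$$
Indeed, if $|A\cap[G]|<q$, then $|B\cap[G]|\ge j$ and all of $B\cap[G]$ is counted in $Y_q$. Otherwise $|B\cap[G]|\le j$ and both sides vanish.

The set $A$ given $i\in B$ has the same law as $C\setminus\{i\}$ given $i\in C$. Hence
$$\mathbb P\big(i\in B,\ |A\cap[i]|<q\big)=\frac mN\,\mathbb P\big(i\in C,\ |C\cap[i]|\le q\big).$$
Summing over $i>G$ yields $(m/N)\,\mathbb E(q-H_N)_+$. Since $H_N$ is an integer, averaging over $q=K$ shows that the right side of (10) equals $\mathbb E(DY_K/m-r)_+$.

The left side of (10) is convex in $r$, while $\mathbb E(DY_K/m-r)_+$ is linear between the points $Dj/m$. Both variables lie in $[0,D]$, so the inequality extends to all real $r$. This is equivalent to the stated inequality for all nondecreasing convex $\varphi$. ∎

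### A.4 Proof of Theorem 3.6

(a) Since $s\le g(s)\le\|\psi\|_\infty s$, we have $c_n\ge1/\|\psi\|_\infty$. Fix $x\in[0,1]^M$ and $t$, and let $G=\#\{i:x_i>t\}$. A hypergeometric variable is smaller in convex order than the corresponding binomial [16, Theorem 4]. Together with Jensen's inequality, this gives
$$\mathbb E\,g(H_N/N)\ge\mathbb E\,g\big(\mathrm{Bin}(N,G/M)/N\big)\ge c_n\,g(G/M)\ge c_n\,\mathbb E\,g(H_m/m).$$
Integrating over $t$ shows that $S=R_\psi/c_n$ covers $T=R_\psi$, so Theorem 3.2 applies. The rule does not depend on $m$. For i.i.d. curves, let $m\to\infty$ and use the law of large numbers and bounded convergence.

(b) The Bernstein polynomial $s\mapsto\mathbb E\,g(\mathrm{Bin}(N,s)/N)$ is nondecreasing and concave, and it vanishes at $0$. Its ratio to $g$ is therefore smallest at $s=\tau$. The expansion follows from the central limit theorem and uniform integrability.

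For sharpness, take $X_i(\lambda)=(1-\lambda)\xi_i$ with i.i.d. $\xi_i\sim\mathrm{Bernoulli}(\tau)$, a family also used in [3]. Then $R_\psi(F_\lambda)=1-\lambda$. Put $Z=g(\sum_{i\le n}\xi_i/N)$ and $a'=a-1/(N\tau)$, which is positive for large $n$. The statistic of the direct rule is at most $(1-\lambda)Z+1/(N\tau)$. Hence $1-\hat\lambda\ge a'/\max\{Z,a'\}$. By Jensen's inequality and $\mathbb EZ\le c_n$,
$$\mathbb E R_\psi(F_{\hat\lambda})\ge\frac{a'}{c_n+\mathbb P(Z<a)}.$$
The probability is exponentially small when $a$ is bounded away from $1$. ∎

### A.5 Proof of Theorem 3.7

**Lemma A.4.** *For i.i.d. curves, the law of $\hat\lambda$ in (2) is unchanged if $X_i(\lambda)$ is replaced by $Q_\lambda(V_i)$, with i.i.d. uniform $V_i$.*

*Proof.* We have $Q_\lambda(p)>t$ exactly when $\mathbb P(X_1(\lambda)>t)>1-p$. This probability is nonincreasing and right-continuous in $\lambda$, so the new curves satisfy Assumption 2.2. For $\lambda<1$, the event $\{\hat\lambda\le\lambda\}$ says that the constraint in (2) holds at $\lambda$. Its probability depends only on $F_\lambda$. ∎

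The upper bound in the theorem is Corollary 3.3. For the lower bound, we may assume $\alpha\ge D/N$. By independence, $\mathbb E R_{\rm test}(\hat\lambda)=\mathbb E R(\hat\lambda)$, so we may use Lemma A.4. With one extra uniform variable $V_N$, formula (4) gives
$$S_\lambda:=S\big(Q_\lambda(V_1),\dots,Q_\lambda(V_N)\big)=\int Q_\lambda\,d\hat\mu,\qquad \hat\mu\big((p,1)\big)=\hat g\big(\#\{i\le N:V_i>p\}\big).$$
Let $\mu=\mathbb E\hat\mu$, so that $R(\lambda)=\int Q_\lambda\,d\mu$. Put $Z=\sup_p|(\hat\mu-\mu)((p,1))|$.

The increments of $\hat g$ are at most $D/N$. Thus $Z\le D(W+\mathbb EW)$, where $W$ is the Kolmogorov distance between the empirical law of $V_1,\dots,V_N$ and the uniform law. The bound $\mathbb P(W>t)\le2e^{-2Nt^2}$ [17] gives $\mathbb EW^2\le1/N$, and hence $\mathbb EZ^2\le4D^2/N$. Integration by parts gives $|\int f\,d(\hat\mu-\mu)|\le Z\,\mathrm{TV}(f)$ for left-continuous $f$.

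By continuity, the constraint in (2) is an equality at $\hat\lambda$. So $\alpha-D/N\le S_{\hat\lambda}\le\alpha$, and therefore $|R(\hat\lambda)-\alpha|\le Z+D/N$. Set $e(\lambda)=S_\lambda-R(\lambda)$. Then $\mathbb E\,e(\lambda_0)=0$ and
$$|e(\hat\lambda)-e(\lambda_0)|\le C_0Z(Z+D/N).$$
It follows that
$$\mathbb E R(\hat\lambda)=\mathbb E S_{\hat\lambda}-\mathbb E\,e(\hat\lambda)\ge\alpha-\frac DN-\frac{6C_0D^2}N.\qquad\blacksquare$$

### A.6 Proof of Theorem 4.1

(a) Let $g_m(s)=\mathbb E\,g(\mathrm{Bin}(m,s)/m)$, which is a polynomial. Fix $s\in(0,1)$, take i.i.d. uniform $V_i$, and set
$$X_i(\lambda)=\begin{cases}\mathbf 1\{V_i<1-2(1-s)\lambda\},&\lambda\le1/2,\\ 2(1-\lambda)\mathbf 1\{V_i<s\},&\lambda\ge1/2.\end{cases}$$
Let $V^*=\max_{i\le n}V_i$ and $\alpha=h(n)=\mathbb E\,g_m(V^*)$.

If $V^*\ge s$, the rule accepts the losses $\mathbf 1\{V_i<V^*\}$, so the conditional expected test risk is at least $g_m(V^*)$. If $V^*<s$, it accepts the losses $b_n\mathbf 1\{V_i<s\}$, where $b_n=(h(n)-h(1))/(1-h(1))$. Hence
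$$\mathbb E R_{\rm test}(\lambda^*)-\alpha\ge s^n\big[b_ng_m(s)-\mathbb E\,g_m(sV^*)\big]. \tag{11}$$
As $n\to\infty$, we have $h(1)\to0$ and $1-h(n)=g_m'(1)/n+o(1/n)$. The bracket in (11) therefore equals
$$\frac{sg_m'(s)-g_m'(1)g_m(s)}n+o(1/n).$$
Since $g$ is concave and not the identity, $g_m'(1)=m(1-g(1-1/m))<1$. Also $sg_m'(s)/g_m(s)\to1$ as $s\to0$. So (11) is positive for small $s$ and large $n$.

For a small instance, take $\mathrm{CVaR}_{1/2}$ with $n=3$, $m=2$ and $s=1/2$. Then $\alpha=9/10$, $b_n=5/6$, and the right side of (11) is $1/320$.

(b) Jensen's inequality gives $h(k)\le g(k/N)$, so $\lambda^*$ is at most the parameter chosen by the direct rule. Apply Theorem 3.6(b) and take $m$ large.

(c) Let the loss take the values $0,\frac12,1$ with probabilities $\frac12,\frac14,\frac14$. For any distribution, $\mathrm{CVaR}_{1/2}$ is at most the mean of each of
$$f_1(x)=2x,\qquad f_2(x)=\tfrac12+2(x-\tfrac12)_+.$$
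For our distribution, all three quantities equal $3/4$, and $R_{\rm test}=3/4+O_p(1/n)$.

Uniform occupancy counts are multinomial with $\mathrm{Dirichlet}(1,\dots,1)$ probabilities. With $m=n^2$, the occupancy-weighted mean of $f_j$ thus differs from its Bayesian bootstrap mean by $O_p(1/n)$. Let $\bar f_j$ be the calibration mean of $f_j$, and $\sigma_j^2$ its population variance. Given the data, the Bayesian bootstrap mean is asymptotically normal with center $\bar f_j$ and variance $\sigma_j^2/n$ [22]. Hence
$$R^+\le\min_{j=1,2}\big\{\bar f_j+z_{1-\delta}\sigma_j/\sqrt n\big\}+o_p(n^{-1/2}),$$
where $z_{1-\delta}$ is the standard normal quantile. It follows that
$$\liminf_n\mathbb P(R_{\rm test}>R^+)\ge\mathbb P\big(\min\{Z_1,Z_2\}<-z_{1-\delta}\big)>\delta,$$
where $Z_1,Z_2$ are jointly standard normal with correlation $5/\sqrt{33}<1$. ∎

### A.7 Proof of Theorem 4.2

**Step 1: Reduce to a coupling.** Statistic (5) has the form used in (2), so Lemma A.4 applies. Write $q_\lambda(s)=Q_\lambda(1-s)$, and let $u_1<\dots<u_n$ be uniform order statistics. With $h(0)=0$, the statistic becomes
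$$w_0+\sum_{j=1}^nw_jq_\lambda(u_j),\qquad w_j=h(j+1)-h(j).$$
Independently of $u$, draw $a\sim\nu$ and then $s$ with density $as^{a-1}$. Let $J=\#\{i:u_i<s\}$. Since $s$ has distribution function $g$,
$$\mathbb P(J=j)=w_j,\qquad \mathbb E R_\psi(F_{\lambda^*})=\mathbb E\,q_{\lambda^*}(s).$$

Suppose that we can couple these variables with $v\in(0,1)^{N}$, indexed by $0,\dots,n$, so that $v$ is independent of $J$, $v_J=s$, and $v_i\ge u_i$ for $i\ge1$. Let $\tilde\lambda$ be the smallest $\lambda$ with $\sum_jw_jq_\lambda(v_j)\le\alpha$. Then $\tilde\lambda\le\lambda^*$, and
$$\mathbb E\,q_{\lambda^*}(s)\le\mathbb E\,q_{\tilde\lambda}(v_J)=\mathbb E\sum_jw_jq_{\tilde\lambda}(v_j)\le\alpha.$$

**Step 2: Construct the coupling.** Given $a$ and $J=j$, we have $s\sim\mathrm{Beta}(j+a,N-j)$. As a function of $a$, the ratio $\mathbb P(J=j+1\mid a)/\mathbb P(J=j\mid a)$ is proportional to $j+a$. So the law of $a$ given $J=j$ is stochastically nondecreasing in $j$, and we can draw $a_0\le\dots\le a_n$ with these laws.

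Independently, let $\Gamma_0=0,\Gamma_1,\dots,\Gamma_N$ be the partial sums of i.i.d. standard exponentials, and let $\gamma$ be an independent standard gamma process. Define
$$v_j=\frac{\Gamma_j+\gamma(a_j)}{\Gamma_N+\gamma(a_j)}.$$
Draw $J$ with law $(w_j)$ independently of all these variables. On $\{J=j\}$, draw a conditionally independent $b\sim\mathrm{Beta}(j+a_j,1-a_j)$, with $b=1$ if $a_j=1$. Set $s=v_j$ and
$$u_i=\frac{b\,\Gamma_i}{\Gamma_N+\gamma(a_j)}\quad(i\le j),\qquad u_i=\frac{\Gamma_i+\gamma(a_j)}{\Gamma_N+\gamma(a_j)}\quad(i>j).$$

Condition on $J=j$ and $a_j$. Then $s$ has the required beta law. The proportions within a block of independent gamma variables are independent of the block's sum. Hence $s$ and the two vectors
$$\Big(\frac{u_i}s\Big)_{i\le j}=\Big(\frac{b\,\Gamma_i}{\Gamma_j+\gamma(a_j)}\Big)_{i\le j},\qquad\Big(\frac{u_i-s}{1-s}\Big)_{i>j}=\Big(\frac{\Gamma_i-\Gamma_j}{\Gamma_N-\Gamma_j}\Big)_{i>j}$$
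are independent. The first vector has the law of $(\Gamma_i/(\Gamma_j+\gamma(1)))_{i\le j}$, which is that of $j$ uniform order statistics. The second consists of $n-j$ uniform order statistics. Thus $(u,s,J)$ has the law required in Step 1.

Finally, $u_i\le\Gamma_i/\Gamma_N\le v_i$ for $i\le j$, and $u_i\le v_i$ for $i>j$ because $a_j\le a_i$. ∎
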